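# Maximum-error-first scheduling of identical isotropic Markov sources over a symmetric unicast network: global optimality and its limits under energy harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint design of scheduling and estimation is studied for $N$ independent autoregressive sources reported to separate estimators over a unicast network. The sources are scalar, or have scaled orthogonal dynamics, and their noise is symmetric and unimodal. Suppose that the sources are identical, that the links are statistically interchangeable and deliveries are acknowledged, and that transmissions are free but limited by an exogenous capacity. It is shown that maximum-error-first scheduling with linear prediction is then globally optimal. It minimizes the sorted vector of errors in the stochastic order at every time, for any $N$, for stable and unstable sources, and under packet drops. The answer changes when the scheduler draws on an energy-harvesting battery to send at most one packet per slot over reliable links. For scalar Gaussian sources and mean-squared error, linear prediction remains exactly optimal if the autoregressive coefficients are small enough, uniformly in the horizon, the battery and the harvest. It is strictly suboptimal in a three-slot problem with two identical, sufficiently unstable Gaussian sources.

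## I. Introduction

A network that serves many plants can usually carry only a few packets in each time slot. A standard rule for sharing it is *maximum-error-first*, also called try-once-discard [2]. The scheduler compares each state with the prediction held by its receiver and transmits the states with the largest discrepancies. This rule is normally analyzed with linear predictors at the receivers. However, a receiver that gets no packet has also learned something, and the scheduler could arrange for silence to say more, for instance the sign of the error. Deciding whether it should do so is a nonconvex team problem with a nonclassical information structure.

We study this question in the unicast model of Vasconcelos, Gagrani, Nayyar and Mitra [1], where one scheduler sees every source and each estimator sees only its own packets. They found the globally optimal strategies for sources that are independent and identically distributed (i.i.d.) in time. They left Gauss–Markov sources and packet drops as open problems. Memory makes the problem much harder, because a scheduling decision then affects what every estimator believes at later times.

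Our main result is that maximum-error-first with linear prediction cannot be improved for identical isotropic sources on a symmetric network without energy storage. The proof rests on a feature of unicast: while an estimator hears nothing, its estimate for any given future time stays fixed. This lets us optimize each time instant separately, and the same strategies turn out to be optimal for all of them.

A battery forces the scheduler to trade one instant against another. For scalar Gaussian sources we show that the outcome then depends on the strength of the memory.

### A. Related literature

For one sensor, joint optimality of symmetric scheduling and linear prediction has been proved by majorization [6]–[9], including with energy harvesting [8] and packet drops [9]. Work on many sources with memory has mostly fixed the estimators or restricted the scheduler in advance. Examples are the comparison of access rules in [3], the symmetric schedulers of [10], and the Whittle index policy of [11].

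Joint optimality over a unicast network was obtained for one slot in [4], and for i.i.d. sources with a battery in [1]. The latter refers to [5] for partial progress on Gauss–Markov sources. The closest later work is that of Soleymani and Gündüz [12]. They state a global optimality theorem for two Gauss–Markov sources with separate decoders, erasures, transmission costs and mean-squared error. Their model has no battery, and we do not use their result. We know of no earlier exact joint optimality theorem for a central observation-driven scheduler serving more than two sources with memory.

Several of our tools are borrowed. Solving a problem with enlarged information sets is the approach of [1], although our enlargement is different. The exchange argument in Lemma 3 is of the kind used to prove that maximum-age-first minimizes the age of information [13], [14], where there is no signaling. The reduction from control to estimation follows [15]. A failure of symmetric scheduling with a different cause, an additional noisy channel, appears in [16].

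### B. Contributions

- For any number of identical isotropic sources on a symmetric network without storage, we prove that maximum-error-first with linear prediction is optimal at every time and for every symmetric monotone distortion. The result extends to identical scalar linear-quadratic control loops.
- In the energy-harvesting model of [1], we prove that linear prediction is exactly optimal for scalar Gaussian sources with sufficiently weak memory. The admissible memory depends only on the number of sources and the ratios of their noise variances.
- In the same model, we prove that linear prediction can be strictly suboptimal for two identical, strongly unstable Gaussian sources. Hence the theorem of [1] does not extend to all Gauss–Markov sources.

### C. Organization

Section II gives the model and Section III the results. Section IV expands the information structure. Sections V and VI solve a terminal-cost problem and deduce the main theorem. Sections VII and VIII treat energy harvesting. Section IX covers control loops and unequal sources, and Section X concludes.

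### D. Notation

Random variables are in upper case, and boldface collects one component per sensor. We write $[N]=\{1,\dots,N\}$, $X_{1:t}=(X_1,\dots,X_t)$ and $(z)_+=\max\{z,0\}$. The indicator of a statement is $\mathbb I(\cdot)$, and $\varphi$ is the standard Gaussian probability density function (pdf). For $d\subseteq[N]$, the vector $\mathbf x_{\setminus d}$ is $\mathbf x$ with the components in $d$ replaced by zero, and $\mathbf x_{\setminus i}=\mathbf x_{\setminus\{i\}}$. All functions are Borel measurable.

## II. Problem statement

### A. Basic definitions

There are $N$ sensor–estimator pairs and $T$ time slots. Source $i$ takes values in $\mathbb R^{n_i}$ and obeys

$$X^i_t=A_iX^i_{t-1}+W^i_t,\qquad X^i_0=0. \tag{1}$$

The vectors $W^i_t$ are independent, and $W^i_t$ has pdf $\pi_i$.

Throughout, the sources are **isotropic**. This means that $A_i=a_iO_i$ with $a_i\in\mathbb R$ and $O_i$ orthogonal, and that $\pi_i(w)$ is a nonincreasing function of $\|w\|$. For scalar sources we take $O_i=1$. The sources are **identical** if $n_i$, $a_i$ and $\pi_i$ do not depend on $i$. The sources of [1], once centered, correspond to $a_i=0$.

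The network has a state $S_t$ in a finite set. In slot $t$ the scheduler selects a set $U_t\subseteq[N]$ of at most $b(S_t)$ sensors, where $b(S_t)\in\{0,\dots,N\}$. It pays $c\ge0$ for each. The set of working links and the next state are

$$\Gamma_t=\mathcal G(S_t,Z_t)\subseteq[N],\qquad S_{t+1}=\mathcal F(S_t,|U_t|,Z_t).$$

The $Z_t$ are i.i.d., and $S_1$, the $Z_t$ and the source noises are independent. The set of delivered packets is $D_t=U_t\cap\Gamma_t$.

Estimator $i$ observes $Y^i_t=X^i_t$ if $i\in D_t$, and $Y^i_t=\varnothing$ otherwise. It does not overhear other links, and it cannot tell a lost packet from an unsent one.

**Definition 1 (Symmetric network without storage).** The network is *symmetric without storage* if:

- $c=0$ and $\mathcal F$ does not depend on its second argument;
- for every $s$, the conditional law of $\mathcal G(s,Z_t)$ given $\mathcal F(s,0,Z_t)$ is invariant under permutations of $[N]$.

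This class includes any fixed number of packets per slot, independent drops with a common probability, a shared Gilbert–Elliott channel, and harvested energy that must be used on arrival.

**Definition 2 (Energy-harvesting network [1]).** The state is a battery level in $\{0,\dots,B\}$, with $S_1=B$ and $b(s)=\min\{s,1\}$. All links work. The harvest $Z_t$ has probability mass function $p_Z$ on the nonnegative integers, and

$$S_{t+1}=\min\{S_t-|U_t|+Z_t,\,B\}.$$

### B. Information and strategies

The scheduler sees the sources, the network state and past deliveries. A *profile* consists of functions

$$U_t=f_t(\mathbf X_{1:t},S_{1:t},D_{1:t-1}),\qquad \hat X^i_t=g^i_t(Y^i_{1:t}).$$

We set $\hat X^i_0=0$. The **linear predictor** is

$$\hat X^i_t=\begin{cases}X^i_t&\text{if } i\in D_t,\\ A_i\hat X^i_{t-1}&\text{otherwise.}\end{cases}$$

Its *prediction error* is $X^i_t-A_i\hat X^i_{t-1}$. The **maximum-error-first** scheduler selects the $b(S_t)$ sensors whose prediction errors have the largest norms, breaking ties by index.

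### C. Cost

Let $\varepsilon^i_t=\|X^i_t-\hat X^i_t\|$, and define

$$\mathcal J=\sum_{t=1}^T\mathbb E\Big[\sum_{i=1}^N(\varepsilon^i_t)^2+c|U_t|\Big].$$

**Problem 1.** Minimize $\mathcal J$ over all profiles.

We denote the infimum by $\mathcal J^\star$. The infimum over schedulers when every estimator is the linear predictor is denoted by $\mathcal J^{\rm lin}$.

### D. Signaling

For a fixed scheduler, the best estimate is $\mathbb E[X^i_t\mid Y^i_{1:t}]$. If the scheduler serves a scalar source more readily when its error is negative, then silence suggests a positive error, and this conditional mean differs from the linear predictor. With memory, the inference persists into later slots. The scheduler can also shape future silences on one link through its decisions about the others. A proof of global optimality must rule out all such schemes.

## III. Main results

**Theorem 1.** *Let the sources be isotropic and identical, and let the network be symmetric without storage. Let $\boldsymbol\varepsilon^\star_t$ be the vector of errors under maximum-error-first scheduling with linear predictors. For every profile, every $t$, and every permutation-invariant $\phi:[0,\infty)^N\to[0,\infty)$ that is nondecreasing in each argument,*

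$$\mathbb E[\phi(\boldsymbol\varepsilon^\star_t)]\le\mathbb E[\phi(\boldsymbol\varepsilon_t)]. \tag{2}$$

*In particular, maximum-error-first with linear predictors is globally optimal for Problem 1.*

Inequality (2) says that the sorted error vector is smallest in the usual stochastic order. The optimal profile does not depend on $T$, so it also minimizes discounted and long-run average costs.

**Theorem 2.** *Consider $N\ge2$ scalar sources with noises $\mathcal N(0,\sigma_i^2)$ on an energy-harvesting network. There is a constant $\alpha>0$, depending only on $N$ and $\max_i\sigma_i/\min_i\sigma_i$, such that if $|a_i|\le\alpha$ for all $i$, then $\mathcal J^\star=\mathcal J^{\rm lin}$ for every $T$, $B$, $p_Z$ and $c$. The optimum is attained by linear predictors and the scheduler given by the dynamic program (7).*

**Theorem 3.** *Consider two scalar sources with $a_1=a_2=a$ and noise $\mathcal N(0,1)$, on an energy-harvesting network with $B=2$ and $T=3$. Fix any $c\ge0$ and any $p_Z$ with $p_Z(0)>0$. There is a constant $\eta>0$ such that $\mathcal J^{\rm lin}-\mathcal J^\star\ge\eta a$ for all sufficiently large $a$.*

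When $c=0$, the condition $p_Z(0)>0$ in Theorem 3 is necessary. Without it the battery is always full, and Theorem 1 applies.

## IV. Information structures

The proof in [1] gives each estimator the past of both links in every slot. We instead give an estimator the entire past whenever it receives a packet, and nothing in between.

### A. Information structure expansion

Let $\Omega$ be an independent random seed, and define

$$\mathscr F_t=\sigma(\Omega,S_1,\mathbf W_{1:t},Z_{1:t-1}),\qquad \mathscr F_t^+=\sigma(\Omega,S_1,\mathbf W_{1:t},Z_{1:t}).$$

Then $\mathbf W_t$ is independent of $\mathscr F^+_{t-1}$, and $Z_t$ is independent of $\mathscr F_t$.

**Problem 2.** Minimize $\mathcal J$ under the following changes. The decision $U_t$ may be any feasible $\mathscr F_t$-measurable set. A delivered packet is $Y^i_t=(S_1,\mathbf W_{1:t},Z_{1:t})$. The estimates are $\hat X^i_t=g^i_t(Y^i_{1:t},\Omega)$.

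Every profile of Problem 1 can be implemented in Problem 2. We prove Theorems 1 and 2 against all profiles of Problem 2, so they also cover randomization and arbitrary packet contents.

For $1\le t\le k+1\le T+1$, define the *plan*

$$P^i_{t,k}=g^i_k(Y^i_{1:t-1},\varnothing,\dots,\varnothing,\Omega),\qquad P^i_{1,0}=0.$$

This is the estimate that will be issued at time $k$ if link $i$ is silent in slots $t,\dots,k$. In particular, $P^i_{k+1,k}=\hat X^i_k$.

**Lemma 1.** *The plan $P^i_{t,k}$ is $\mathscr F^+_{t-1}$-measurable. If $i\notin D_t$, then $P^i_{t+1,k}=P^i_{t,k}$ for all $k\ge t$. For the linear predictor, $P^i_{t,k}=A_i^{k-t+1}\hat X^i_{t-1}$.*

*Proof.* The arguments of $g^i_k$ are $\mathscr F^+_{t-1}$-measurable. If $Y^i_t=\varnothing$, the two plans have the same arguments. The last claim follows by iterating the predictor. ∎

## V. An auxiliary problem with a terminal cost

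In this section the network is arbitrary and the sources need not be identical.

**Problem 3.** Given $\phi:[0,\infty)^N\to[0,\infty)$, nondecreasing in each argument, minimize $\mathbb E[\phi(\boldsymbol\varepsilon_T)+c\sum_t|U_t|]$ over the profiles of Problem 2.

We compare the scheduler's forecast of $X^i_T$ with the estimator's plan, before and after slot $t$:

$$\Xi^i_t=A_i^{T-t}X^i_t-P^i_{t,T},\qquad \Xi^{i+}_t=A_i^{T-t}X^i_t-P^i_{t+1,T}.$$

By (1) and Lemma 1, every profile satisfies

$$\Xi^i_t=\Xi^{i+}_{t-1}+A_i^{T-t}W^i_t,\qquad \Xi^{i+}_t=\Xi^i_t\ \text{ if } i\notin D_t,\qquad \|\Xi^{i+}_T\|=\varepsilon^i_T. \tag{3}$$

Thus $\Xi^i$ is a random walk that is restarted at each delivery. The estimator chooses only the points from which it starts and restarts. The linear predictor always chooses the origin.

### A. Dynamic program

Set $\mathcal K_T(\boldsymbol\xi,s)=\phi(\|\xi^1\|,\dots,\|\xi^N\|)$. For $t=T,\dots,1$, define

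$$\mathcal L_t(\boldsymbol\xi,s)=\min_{|u|\le b(s)}\Big\{c|u|+\mathbb E\Big[\mathcal K_t\big(\boldsymbol\xi_{\setminus(u\cap\mathcal G(s,Z_t))},\,\mathcal F(s,|u|,Z_t)\big)\Big]\Big\}, \tag{4}$$

$$\mathcal K_{t-1}(\boldsymbol\xi,s)=\mathbb E\Big[\mathcal L_t\big((\xi^i+A_i^{T-t}W^i_t)_{i\in[N]},\,s\big)\Big]. \tag{5}$$

These functions take values in $[0,\infty]$. Call a function of $\boldsymbol\xi$ *monotone* if it depends only on the norms $\|\xi^i\|$ and is nondecreasing in each.

**Lemma 2.** *The functions $\mathcal K_t(\cdot,s)$ and $\mathcal L_t(\cdot,s)$ are monotone. The optimal cost of Problem 3 is $\mathbb E[\mathcal K_0(\mathbf 0,S_1)]$. It is attained by linear predictors and any scheduler that selects a minimizer in (4) at $(\boldsymbol\Xi_t,S_t)$.*

*Proof.* The function $\mathcal K_T$ is monotone. Setting components to zero, averaging and minimizing all preserve monotonicity. So does (5), by Lemma 7 in Appendix A, applied to one component at a time.

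For any profile,

$$\begin{aligned}
\mathbb E[\mathcal K_{t-1}(\boldsymbol\Xi^+_{t-1},S_t)]&\overset{(a)}{=}\mathbb E[\mathcal L_t(\boldsymbol\Xi_t,S_t)]\\
&\overset{(b)}{\le}\mathbb E\big[c|U_t|+\mathcal K_t((\boldsymbol\Xi_t)_{\setminus D_t},S_{t+1})\big]\\
&\overset{(c)}{\le}\mathbb E\big[c|U_t|+\mathcal K_t(\boldsymbol\Xi^+_t,S_{t+1})\big].
\end{aligned}$$

Step $(a)$ uses (3) and (5), conditioning on $\mathscr F^+_{t-1}$. Step $(b)$ uses (4), conditioning on $\mathscr F_t$. Step $(c)$ uses monotonicity, because the two vectors agree outside $D_t$ and the first vanishes on $D_t$. Chaining these inequalities gives

$$\mathbb E\Big[\phi(\boldsymbol\varepsilon_T)+c\sum_t|U_t|\Big]\ge\mathbb E[\mathcal K_0(\boldsymbol\Xi^+_0,S_1)]\ge\mathbb E[\mathcal K_0(\mathbf 0,S_1)]. \tag{6}$$

With linear predictors, $\boldsymbol\Xi^+_0=\mathbf 0$ and $(c)$ is an equality. With a minimizing scheduler, $(b)$ is an equality too. ∎

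## VI. Solving the dynamic program

In general the minimizer in (4) depends on $T$ and $\phi$. Under the assumptions of Theorem 1, one choice works for all of them.

**Lemma 3.** *Let $\Psi\ge0$ be monotone and permutation invariant. Let $\Gamma$ be a random subset of $[N]$ with a permutation-invariant law. Then any set $u^\star$ of $b$ indices with the largest norms $\|\xi^i\|$ minimizes $\mathbb E[\Psi(\boldsymbol\xi_{\setminus(u\cap\Gamma)})]$ over $|u|\le b$.*

*Proof.* Enlarging $u$ cannot increase the objective, so let $|u|=b$. If $u\ne u^\star$, choose $i\in u\setminus u^\star$ and $j\in u^\star\setminus u$. Then $\|\xi^i\|\le\|\xi^j\|$. Let $\tau$ be the transposition of $i$ and $j$, and put $d=u\cap\Gamma$. Since $\tau\Gamma$ has the law of $\Gamma$, the objective at $\tau u$ equals $\mathbb E[\Psi(\boldsymbol\xi_{\setminus\tau d})]$.

If $i\notin d$, then $\tau d=d$. If $i\in d$, the vectors $\boldsymbol\xi_{\setminus d}$ and $\boldsymbol\xi_{\setminus\tau d}$ differ only in positions $(i,j)$, where they equal $(0,\xi^j)$ and $(\xi^i,0)$. In both cases $\Psi(\boldsymbol\xi_{\setminus\tau d})\le\Psi(\boldsymbol\xi_{\setminus d})$. Finitely many such exchanges turn $u$ into $u^\star$. ∎

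**Proof of Theorem 1.** Take the time in (2) as the horizon $T$ of Problem 3.

The vectors $A_i^{T-t}W^i_t$, $i\in[N]$, are i.i.d., and the network treats the links symmetrically. Backward induction in (4) and (5) therefore shows that $\mathcal K_t$ and $\mathcal L_t$ are permutation invariant.

In (4) we have $c=0$, and the next state does not depend on $u$. Condition on that state and apply Lemma 3. It follows that any set of $b(s)$ indices with the largest norms $\|\xi^i\|$ is a minimizer.

With linear predictors, Lemma 1 gives

$$\|\Xi^i_t\|=|a|^{T-t}\,\|X^i_t-A_i\hat X^i_{t-1}\|,$$

where $a$ is the common coefficient and $0^0=1$. Hence maximum-error-first selects a minimizer in every slot, whatever $T$ and $\phi$ are. Lemma 2 now gives (2). Taking $\phi(\mathbf r)=\sum_ir_i^2$ and summing over time proves optimality for Problem 1. ∎

## VII. Energy harvesting with weak memory

With a battery, the best scheduler for one instant is generally not the best for another, so a different argument is needed. We measure how far a profile departs from the optimal design with linear predictors. We then show that, for weak memory, every departure costs more than its later signaling value.

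### A. The dynamic program for linear predictors

Divide source $i$ by $\sigma_i$ and the cost by $\min_i\sigma_i^2$, and keep the name $c$ for the rescaled price. The noises are now standard Gaussian, and the squared errors carry weights $w_i\ge1$. Put $\Lambda=2\max_iw_i$ and $\mathbf A=\operatorname{diag}(a_1,\dots,a_N)$. Assume $|a_i|\le\alpha\le1/2$.

In this section and Appendices B and C, **$C$ denotes a constant that depends only on $N$ and $\Lambda$**. Its value may change from line to line.

Write actions as $u\in\{0,1,\dots,N\}$, where $0$ means idling and $\mathbf x_{\setminus0}=\mathbf x$. Only $u=0$ is feasible when $s=0$. Write $\mathcal F(s,u,Z_t)$ for the next battery level. Starting from $\bar{\mathcal V}_{T+1}=0$, define

$$\begin{aligned}
\mathcal Q_t(\mathbf x,s,u)&=\sum_{i\ne u}w_ix_i^2+c\,\mathbb I(u\ne0)+\mathbb E\big[\bar{\mathcal V}_{t+1}(\mathbf A\mathbf x_{\setminus u},\mathcal F(s,u,Z_t))\big],\\
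\mathcal V_t(\mathbf x,s)&=\min_{u\text{ feasible}}\mathcal Q_t(\mathbf x,s,u),\qquad
\bar{\mathcal V}_t(\mathbf m,s)=\mathbb E[\mathcal V_t(\mathbf m+\mathbf W_t,s)].
\end{aligned} \tag{7}$$

Let $u^\star_t(\mathbf x,s)$ be the smallest minimizer. The scheduler of Theorem 2 applies $u_t^\star$ to the prediction errors and the battery level. Let $\mathcal R_t=\mathcal Q_t-\mathcal V_t\ge0$ be the *regret* of a feasible action.

Say that a function has *slope in $[l,L]$ in coordinate $i$* if it is even in $x_i$ and its difference quotients with respect to $x_i^2$ lie in $[l,L]$.

**Lemma 4.** *The functions $\mathcal V_t$ and $\bar{\mathcal V}_t$ have slope in $[0,\Lambda]$ in every coordinate. The function $\mathcal Q_t(\cdot,s,u)$ has slope in $[1,\Lambda]$ in every coordinate $i\ne u$, and it does not depend on $x_u$. For $s>0$ and distinct sensors $i,j$,*

$$\mathcal Q_t(\mathbf x,s,i)-\mathcal Q_t(\mathbf x,s,j)\ge x_j^2-\Lambda x_i^2. \tag{8}$$

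*Proof.* Use backward induction. The claim for $\bar{\mathcal V}_{t+1}$ gives the claim for $\mathcal Q_t$, because $w_i\ge1$ and $w_i+a_i^2\Lambda\le\Lambda$. Minimization gives it for $\mathcal V_t$.

Both $\mathcal V_t$ and $\Lambda x_i^2-\mathcal V_t$ are then nondecreasing in $|x_i|$. By Lemma 7, both $\bar{\mathcal V}_t$ and $\Lambda(m_i^2+1)-\bar{\mathcal V}_t$ are nondecreasing functions of $|m_i|$. This completes the induction.

The left side of (8) vanishes when $x_i=x_j=0$, so (8) follows from the slopes. ∎

Let $G=(G_1,G_2,G_3)$ be a standard Gaussian vector, and define

$$\mathbb G_i=\{\mathbf x:\ |x_i|<1,\ x_j^2>\Lambda+1\text{ for some }j\ne i\},$$

$$p=\mathbb P\big(\|(2,0,0)+G\|<1\big)\,\mathbb P(G_1^2>\Lambda+1).$$

By (8), serving sensor $i$ has regret at least $1$ on $\mathbb G_i$. By Lemma 7,

$$\mathbb P(\mathbf y+\mathbf W_t\in\mathbb G_i)\ge p\qquad\text{whenever } |y_i|\le2. \tag{9}$$

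### B. Two estimates

A bar over a real number denotes clipping to $[-1,1]$, and vectors are clipped componentwise. Define

$$\mathcal H^i_t(\mathbf y,s)=\bar{\mathcal V}_t(\mathbf y,s)-\bar{\mathcal V}_t(\mathbf y_{\setminus i},s)\ge0,$$

$$\mathcal M_t(\mathbf m,\boldsymbol\delta,s)=\|\bar{\boldsymbol\delta}\|^2+\max_i\ \mathbb I(|\delta_i|>1)\,\mathcal H^i_t(\mathbf m-\boldsymbol\delta,s).$$

The first estimate bounds the effect of shifting the predictions by $\boldsymbol\delta$. The second says that near-ties between actions are rare.

**Lemma 5.** *For $t\le T$, the derivative $\partial_i\bar{\mathcal V}_t(\mathbf m,s)$ is odd in $m_i$ and has absolute value at most $2\Lambda|m_i|$. For all $\mathbf m,\boldsymbol\delta\in\mathbb R^N$,*

$$\bar{\mathcal V}_t(\mathbf m-\boldsymbol\delta,s)-\bar{\mathcal V}_t(\mathbf m,s)\ge\frac p4\,\mathcal M_t(\mathbf m,\boldsymbol\delta,s)-\sum_i\Big[\bar\delta_i\,\partial_i\bar{\mathcal V}_t(\mathbf m,s)+C\bar\delta_i^{\,2}m_i^2\Big].$$

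*Proof.* See Appendix B. ∎

**Lemma 6.** *Let $\mathbf x=\mathbf y+\mathbf W_t$ with $\mathbf y$ fixed, and let $\eta\ge0$. For every $i$, $s$ and $t\le T$,*

$$\mathbb E\Big[\max_{u\ne u^\star_t(\mathbf x,s)}\big(\eta|x_i|-\mathcal R_t(\mathbf x,s,u)\big)_+\Big]\le C\eta^2(1+y_i^2).$$

*The maximum is over feasible actions and is zero if there are none.*

*Proof.* See Appendix C. ∎

### C. Proof of Theorem 2

Take any profile of Problem 2 with finite cost. We may assume that an estimator outputs the true state when it receives a packet. This can only lower that error, and it changes nothing else.

*Step 1: a cost identity.* Define

$$\tilde X^i_t=X^i_t-P^i_{t,t},\qquad M^i_t=a_i(X^i_{t-1}-\hat X^i_{t-1}),\qquad \Delta^i_{t,k}=P^i_{t,k}-a_iP^i_{t,k-1}\quad(k\ge t).$$

Here $\Delta^i_{t,k}$ is the departure from linear prediction that is planned for time $k$. We have

$$\mathbf M_1=\mathbf 0,\qquad \tilde{\mathbf X}_t=\mathbf M_t-\boldsymbol\Delta_{t,t}+\mathbf W_t,\qquad \mathbf M_{t+1}=\mathbf A(\tilde{\mathbf X}_t)_{\setminus U_t}.$$

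Write $R_t=\mathcal R_t(\tilde{\mathbf X}_t,S_t,U_t)$. By (7),

$$\mathbb E[\text{cost of slot }t]+\mathbb E[\bar{\mathcal V}_{t+1}(\mathbf M_{t+1},S_{t+1})]=\mathbb E[R_t]+\mathbb E[\bar{\mathcal V}_t(\mathbf M_t-\boldsymbol\Delta_{t,t},S_t)].$$

The left side is finite, since $\mathbf M_{t+1}$ is square integrable and $\bar{\mathcal V}_{t+1}$ grows at most quadratically. All four terms are nonnegative, so each is finite. Summing over $t$ gives

$$\mathcal J-\bar{\mathcal V}_1(\mathbf 0,B)=\sum_t\mathbb E\big[R_t+\bar{\mathcal V}_t(\mathbf M_t-\boldsymbol\Delta_{t,t},S_t)-\bar{\mathcal V}_t(\mathbf M_t,S_t)\big]. \tag{10}$$

Linear predictors have $\boldsymbol\Delta=\mathbf 0$. Hence $\mathcal J^{\rm lin}=\bar{\mathcal V}_1(\mathbf 0,B)$, and the scheduler $u^\star_t$ attains it.

Measure the departure in slot $t$ by

$$\Theta_t=\mathcal M_t(\mathbf M_t,\boldsymbol\Delta_{t,t},S_t)+\mathbb E[R_t\mid\mathscr F^+_{t-1}],\qquad \theta_t=\mathbb E[\Theta_t]<\infty.$$

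Lemma 5 and (10) give

$$\mathcal J-\mathcal J^{\rm lin}\ge\frac p4\sum_t\theta_t-\sum_{i,k}\mathbb E\Big[\bar\Delta^i_{k,k}\,\partial_i\bar{\mathcal V}_k(\mathbf M_k,S_k)+C(\bar\Delta^i_{k,k}M^i_k)^2\Big]. \tag{11}$$

It remains to bound the last sum by $C\alpha\sum_t\theta_t$.

*Step 2: tracing one term backward.* Fix $i$ and $k$, and put $\beta_t=\bar\Delta^i_{t,k}$ for $t\le k$. This variable is $\mathscr F^+_{t-1}$-measurable. By Lemma 1, for $t<k$,

$$\beta_{t+1}=\beta_t\ \text{ if } U_t\ne i,\qquad M^i_{t+1}=0\ \text{ if } U_t=i. \tag{12}$$

Let $\ell_k=\partial_i\bar{\mathcal V}_k$. For $t<k$, define

$$\psi_t(\mathbf x,s,u)=\mathbb E\big[\ell_{t+1}(\mathbf A\mathbf x_{\setminus u},\mathcal F(s,u,Z_t))\big],$$

$$\ell_t(\mathbf m,s)=\mathbb E\big[\psi_t\big(\mathbf m+\mathbf W_t,s,u^\star_t(\mathbf m+\mathbf W_t,s)\big)\big].$$

Put $\gamma_t=2\Lambda\alpha^{k-t}$. The rule $u^\star_t$ is even in $x_i$. Backward induction with Lemma 8 in Appendix A therefore shows that $\psi_t$ and $\ell_t$ are odd in coordinate $i$, and that

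$$|\psi_t(\mathbf x,s,u)|\le\gamma_t|x_i|\,\mathbb I(u\ne i),\qquad |\ell_t(\mathbf m,s)|\le\gamma_t|m_i|. \tag{13}$$

Since $\min\{1,\|\boldsymbol\delta\|\}\le\|\bar{\boldsymbol\delta}\|$, the same lemma gives, for $t<k$ and $|\delta_i|\le1$,

$$|\ell_t(\mathbf m-\boldsymbol\delta,s)-\ell_t(\mathbf m,s)|\le2\gamma_t(1+|m_i|)\,\|\bar{\boldsymbol\delta}\|. \tag{14}$$

Define

$$\lambda_t=\mathbb E[\beta_t^2],\qquad \chi_t=\mathbb E[(\beta_tM^i_t)^2],\qquad \zeta_t=\mathbb E[\beta_t\ell_t(\mathbf M_t,S_t)].$$

The $(i,k)$ term of (11) is $\zeta_k+C\chi_k$. Also $\chi_1=\zeta_1=0$ and $\lambda_k\le\theta_k$.

*Step 3: three recursions.* We claim that for $t<k$,

$$\chi_{t+1}\le C\alpha^2(\lambda_t+\chi_t+\theta_t), \tag{15}$$

$$\lambda_t\le\chi_t+(\lambda_{t+1}+\theta_t)/p, \tag{16}$$

$$\zeta_{t+1}\le\zeta_t+C\alpha^{k-t}(\lambda_t+\chi_t+\theta_t). \tag{17}$$

Let $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on $\mathscr F^+_{t-1}$. Abbreviate $\mathbf m=\mathbf M_t$, $\boldsymbol\delta=\boldsymbol\Delta_{t,t}$, $\mathbf y=\mathbf m-\boldsymbol\delta$ and $\mathbf x=\mathbf y+\mathbf W_t$. We suppress the argument $S_t$.

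By Lemma 4,

$$x_i^2\,\mathbb I(U_t\ne i)\le R_t+\mathcal V_t(\mathbf x)-\mathcal V_t(\mathbf x_{\setminus i}),\qquad \mathbb E_t[\mathcal V_t(\mathbf x_{\setminus i})]\ge\bar{\mathcal V}_t(\mathbf y_{\setminus i})-\Lambda.$$

If $|\delta_i|>1$, then $\Theta_t\ge1$, and these inequalities give

$$\mathbb E_t[x_i^2\,\mathbb I(U_t\ne i)]\le\mathbb E_t[R_t]+\mathcal H^i_t(\mathbf y)+\Lambda\le C\Theta_t. \tag{18}$$

If $|\delta_i|\le1$, then $\mathbb E_t[x_i^2]=1+y_i^2\le3(1+m_i^2)$. By (12), $(\beta_{t+1}M^i_{t+1})^2=a_i^2\beta_t^2x_i^2\,\mathbb I(U_t\ne i)$. Since $|\beta_t|\le1$, the two cases prove (15).

Next,

$$\mathbb P_t(U_t\ne i)\ge p(1-m_i^2)-\Theta_t.$$

The right side is nonpositive if $|m_i|>1$ or $|\delta_i|>1$. Otherwise the bound follows from (9), because serving $i$ on $\mathbb G_i$ has regret at least $1$. Multiplying by $\beta_t^2$ and using (12) gives $\lambda_{t+1}\ge p(\lambda_t-\chi_t)-\theta_t$, which is (16).

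Finally, (12) and (13) give $\zeta_{t+1}=\mathbb E[\beta_t\psi_t(\mathbf x,U_t)]$. So (17) will follow from

$$\mathbb E_t[\beta_t\psi_t(\mathbf x,U_t)]-\beta_t\ell_t(\mathbf m)\le C\gamma_t\big(\Theta_t+\beta_t^2(1+m_i^2)\big). \tag{19}$$

If $|\delta_i|>1$, then (19) follows from (13), (18), $\Theta_t\ge1$ and the inequality $|z|\le1+z^2$. If $|\delta_i|\le1$, we use (13) to write

$$\beta_t\psi_t(\mathbf x,U_t)\le\beta_t\psi_t(\mathbf x,u_t^\star(\mathbf x))+\gamma_tR_t+\gamma_t\max_{u\ne u^\star_t(\mathbf x)}\big(2|\beta_t||x_i|-\mathcal R_t(\mathbf x,u)\big)_+.$$

The conditional means of the three terms on the right are bounded as follows.

- The first is $\beta_t\ell_t(\mathbf y)$. By (14), it exceeds $\beta_t\ell_t(\mathbf m)$ by at most $\gamma_t\big(\|\bar{\boldsymbol\delta}\|^2+2\beta_t^2(1+m_i^2)\big)$.
- The second is at most $\gamma_t\Theta_t$.
- The third is at most $C\gamma_t\beta_t^2(1+m_i^2)$, by Lemma 6.

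This proves (19), and hence (17).

*Step 4: summation.* Put

$$\Sigma=\sum_{t<k}\alpha^{k-t}(\lambda_t+\chi_t+\theta_t),\qquad \Sigma'=\alpha\theta_k+\sum_{t<k}\alpha^{k-t}\theta_t.$$

By (15) and $\chi_1=0$, we have $\sum_{t\le k}\alpha^{k-t}\chi_t\le C\alpha\Sigma$. By (16) and $\lambda_k\le\theta_k$,

$$\sum_{t<k}\alpha^{k-t}\lambda_t\le C\alpha\Sigma+(\alpha\Sigma+\Sigma')/p.$$

Hence $\Sigma\le C\alpha\Sigma+C\Sigma'$. Since $\Sigma$ is finite, $\Sigma\le C\Sigma'$ once $\alpha$ is small enough in terms of $N$ and $\Lambda$. Together with (17), this gives $\zeta_k+C\chi_k\le C\Sigma'$.

The sum of $\Sigma'$ over all $i$ and $k$ is at most $3N\alpha\sum_t\theta_t$. Therefore (11) yields

$$\mathcal J-\mathcal J^{\rm lin}\ge\Big(\frac p4-C\alpha\Big)\sum_t\theta_t.$$

This is nonnegative for sufficiently small $\alpha$. No constant depends on $T$, $B$, $p_Z$ or $c$. ∎

**Remark 1.** For identical sources, Lemma 3 shows that the best sensor $j$ to serve in (7) is one with the largest error. By Lemma 4, $\mathcal Q_t(\mathbf x,s,0)-\mathcal Q_t(\mathbf x,s,j)$ increases with $|x_j|$. The optimal scheduler thus transmits the largest error when it exceeds a threshold, as in [1]. The threshold may now depend on the other errors, in addition to the time and the battery level.

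## VIII. An example in which silence is useful

**Proof of Theorem 3.** Let $q=p_Z(0)$, $\mu(\mathbf x)=\min\{x_1^2,x_2^2,q^2\}$ and $\mu_0=\mathbb E[\mu(\mathbf X_1)]$. Take $a\ge1$. The constants in $O(\cdot)$ may depend on $c$ and $q$.

*Step 1: a lower bound for linear predictors.* Condition on $\mathbf X_1=\mathbf x$, which determines the first action.

Suppose that the scheduler idles in slot 1. Then slot 2 costs at least $\min_i(ax_i+W^i_2)^2$. Say $|x_1|\le|x_2|$, and put $R=|W^1_2|+|W^2_2|$. Factoring the difference of the two squares gives

$$\min_i(ax_i+W^i_2)^2\ge(ax_1+W^1_2)^2-2(a|x_1|+R)\big(R-a(|x_2|-|x_1|)\big)_+.$$

The first term has conditional mean at least $a^2\mu(\mathbf x)$. The pdf of $|X^2_1|$ is less than $1$, and $\int_0^\infty(R-av)_+\,dv=R^2/(2a)$. So the subtracted term, integrated over all $\mathbf x$ with $|x_1|\le|x_2|$, contributes at most $\mathbb E[(a|X^1_1|+R)R^2/a]=O(1)$.

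Suppose instead that sensor 2 is served in slot 1; the other case is symmetric. With probability $q^2$ we have $Z_1=Z_2=0$, and at most one more packet can be sent. One sensor then gets no further packet, so slot 3 costs at least

$$\min\big\{(X^1_3)^2,(aW^2_2+W^2_3)^2\big\}=\min\big\{(a^2x_1+vG_1)^2,\ v^2G_2^2\big\}.$$

Here $v=\sqrt{a^2+1}$, and $G_1,G_2$ are independent standard Gaussians. If $|x_1|>a^{-1/2}$, the minimum equals $v^2G_2^2$ whenever $|G_1|+|G_2|\le\sqrt a/2$. By the Gaussian tail bound, the conditional cost is then at least $q^2a^2-O(1)$, uniformly in $\mathbf x$.

The set $\{\min_i|x_i|\le a^{-1/2}\}$ has probability $O(a^{-1/2})$, and $a^2\mu(\mathbf x)\le a$ on it. Altogether,

$$\mathcal J^{\rm lin}\ge a^2\mu_0-O(\sqrt a). \tag{20}$$

*Step 2: a baseline.* Use linear predictors with the following scheduler.

- If $\min_i|x_i|\le q$, idle in slot 1. Serve the sensor with the larger $|x_i|$ in slot 2 and the other in slot 3.
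- Otherwise serve sensor 2, then sensor 1, and then sensor 2 if energy is available.

In the first case, the conditional squared error is $\|\mathbf x\|^2+a^2\min_ix_i^2+2$. In the second it is $x_1^2+2+q^2(a^2+1)$. So the baseline costs $a^2\mu_0+O(1)$.

The baseline always serves sensor 1 at least once. We can therefore set

$$g^1_3(\varnothing,\varnothing,\varnothing)=a^2q,$$

in place of the linear prediction $0$, without changing its cost.

*Step 3: using the silence.* Consider the event

$$\mathfrak E=\big\{q<X^1_1\le q+1/a,\ \ |X^2_1|>q,\ \ Z_1=0,\ \ |W^1_2|\le1,\ \ |W^2_2|\ge3\big\}.$$

The scheduler can recognize it in slot 2, and its probability is at least a positive constant times $1/a$. On $\mathfrak E$, sensor 2 has been served, one energy unit remains, and $|X^1_2-aq|\le2$.

Given $\mathscr F_2$ and on $\mathfrak E$, the baseline's expected squared error in slots 2 and 3 is at least $qa^2(W^2_2)^2\ge9qa^2$. The reason is that it cannot serve sensor 2 again when $Z_2=0$.

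Change the schedule on $\mathfrak E$ only. Serve sensor 2 in slot 2, and serve sensor 1 in slot 3 if energy is available. The number of transmissions is unchanged. If $Z_2=0$, estimator 1 has heard three silences, and its error is $a(X^1_2-aq)+W^1_3$. The conditional squared error in slots 2 and 3 is now at most

$$(aq+2)^2+1+q(4a^2+1)\le5qa^2+4a+6.$$

The total saving is at least $\mathbb P(\mathfrak E)(4qa^2-4a-6)$. Hence $\mathcal J^\star\le a^2\mu_0-2\eta a+O(1)$ for some $\eta>0$. Comparison with (20) proves the theorem. ∎

**Remark 2.** The cost $\mathcal J^{\rm lin}$ is of order $a^2$, so the relative gain proved here is small. The example settles the structural question, but it does not show that linear prediction performs poorly.

## IX. Extensions

### A. Feedback control

Consider $N$ identical scalar plants

$$X^i_{t+1}=aX^i_t+V^i_t+W^i_{t+1},\qquad X^i_1=W^i_1,$$

with $a\ne0$ and symmetric unimodal noise of finite variance. Controller $i$ chooses $V^i_t$ as a function of $Y^i_{1:t}$. The cost is $\sum_{t\le T}\sum_i\mathbb E[(X^i_{t+1})^2+\rho(V^i_t)^2]$, with $\rho>0$. Define

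$$\Pi_{T+1}=1,\qquad L_t=\frac{a\Pi_{t+1}}{\rho+\Pi_{t+1}},\qquad \Pi_t=1+\frac{a^2\rho\,\Pi_{t+1}}{\rho+\Pi_{t+1}}.$$

Let $\check X^i_t$ equal $X^i_t$ on a delivery and $a\check X^i_{t-1}+V^i_{t-1}$ otherwise, with $\check X^i_0=V^i_0=0$.

**Corollary 1.** *For these plants on a symmetric network without storage, the controllers $V^i_t=-L_t\check X^i_t$ and maximum-error-first scheduling of the errors $X^i_t-a\check X^i_{t-1}-V^i_{t-1}$ are jointly globally optimal.*

*Proof.* For any design of finite cost, completing squares writes the cost as a constant plus

$$\sum_t(\rho+\Pi_{t+1})\sum_i\mathbb E[(V^i_t+L_tX^i_t)^2].$$

Controller $i$ knows $K^i_t=\sum_{r<t}a^{t-1-r}V^i_r$. The process $X^i_t-K^i_t$ is the uncontrolled source (1). With $\hat X^i_t=-V^i_t/L_t-K^i_t$, we have

$$V^i_t+L_tX^i_t=L_t\big(X^i_t-K^i_t-\hat X^i_t\big).$$

Every closed-loop packet is a function of the expanded packet. The design therefore defines a profile of Problem 2 for the uncontrolled sources, and Theorem 1 bounds the term for each $t$ from below. For the stated design, $\hat X^i_t=\check X^i_t-K^i_t$ is the linear predictor and the scheduler is maximum-error-first. All the bounds are then attained. ∎

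### B. Unequal sources

For unequal sources, even the optimality of the estimator in Theorem 1 can fail, because a third source can play the part of a battery.

**Corollary 2.** *There are three scalar Gaussian sources for which $\mathcal J^\star<\mathcal J^{\rm lin}$ when $T=3$, $c=0$, and one packet can be delivered reliably in every slot.*

*Proof.* Take sources 1 and 2 from Theorem 3, with $p_Z(0)=1$, $c=0$ and $a$ large. Denote their costs with the battery by $\mathcal J_2^\star<\mathcal J_2^{\rm lin}$. Add a third source with coefficient $h$ and noise variance $h^{-3}$, and let $h\to\infty$.

A profile with the battery leaves at least one slot idle. Give the first such slot to source 3, with linear prediction. Each nonzero error of that source is one of $X^3_1$, $X^3_2$, $W^3_2$, $W^3_3$ and $hW^3_2+W^3_3$. All of these have variance $O(1/h)$, so $\mathcal J^\star\le\mathcal J^\star_2+O(1/h)$.

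Conversely, take any three-source scheduler with linear predictors, and regard source 3 as a random seed. Omit its packets, and omit the last packet if all three slots go to sources 1 and 2. The result is feasible with the battery. Conditioning on the seed shows that it costs at least $\mathcal J_2^{\rm lin}$.

Omitting the last packet adds at most

$$H=\sum_{i\le2}\big[(X^i_3)^2+(aW^i_2+W^i_3)^2+(W^i_3)^2\big].$$

On that event, the three-source system pays $(X^3_3)^2$. Hence

$$\mathcal J^{\rm lin}\ge\mathcal J^{\rm lin}_2-\mathbb E\big[(H-(X^3_3)^2)_+\big].$$

The variable $H$ is integrable and does not depend on $h$, while $X^3_3$ is an independent Gaussian with variance at least $h$. The last term therefore tends to zero, and the strict gap persists for large $h$. ∎

## X. Conclusions

For identical isotropic sources on a symmetric unicast network without storage, maximum-error-first with linear prediction is optimal at every instant. No use of silence, randomization or packet contents improves on it. With an energy-harvesting battery, linear prediction remains exactly optimal for scalar Gaussian sources with sufficiently weak memory, and it can fail when the memory is strong.

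The constant in Theorem 2 is small, and we have not tried to optimize it. The range between Theorems 2 and 3 remains open, notably for random walks. So does the case of many identical sources with arbitrary memory, a positive transmission price and no battery. Our arguments do not cover anisotropic sources or estimators that overhear other links.

## Appendix A. Auxiliary results

Anderson's theorem [17] states the following. If $W$ has an even pdf with convex superlevel sets, and $\mathbb K$ is convex and symmetric about the origin, then $\mathbb P(W+\lambda y\in\mathbb K)$ is nonincreasing in $\lambda\ge0$ for every $y$.

**Lemma 7.** *Let the pdf of $W$ be a nonincreasing function of the norm, and let $A$ be a scalar multiple of an orthogonal matrix. If $F:[0,\infty)\to(-\infty,\infty]$ is nondecreasing, then $\mathbb E[F(\|y+AW\|)]$ is a nondecreasing function of $\|y\|$.*

*Proof.* The case $A=0$ is immediate. Otherwise the pdf of $AW$ is also a nonincreasing function of the norm. By orthogonal invariance, the law of $\|y+AW\|$ depends only on $\|y\|$. Anderson's theorem, applied to balls, shows that this law increases stochastically with $\|y\|$. ∎

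**Lemma 8.** *Let $\nu:\mathbb R^N\to[-\gamma,\gamma]$ be even in $x_i$. Let $\mathbf W\in\mathbb R^N$ and $G\in\mathbb R^3$ be independent standard Gaussian vectors. Let $\mathbf m^\sharp$ be $\mathbf m+\mathbf W$ with its $i$-th component replaced by $\|(m_i,0,0)+G\|$, and put $\omega(\mathbf m)=\mathbb E[\nu(\mathbf m^\sharp)]$. Then*

$$\mathbb E[(m_i+W_i)\,\nu(\mathbf m+\mathbf W)]=m_i\,\omega(\mathbf m).$$

*Moreover, $\omega$ is even in $m_i$, $|\omega|\le\gamma$, and $|\omega(\mathbf m)-\omega(\mathbf m')|\le2\gamma\min\{1,\|\mathbf m-\mathbf m'\|\}$.*

*Proof.* Both sides of the identity vanish if $m_i=0$. Otherwise fix the other coordinates. By evenness,

$$\int_{\mathbb R}z\,\nu(z)\,\varphi(z-m_i)\,dz=m_i\int_0^\infty\nu(z)\,\frac z{m_i}\big[\varphi(z-m_i)-\varphi(z+m_i)\big]\,dz.$$

Integration in spherical coordinates shows that the weight on the right is the pdf of $\|(m_i,0,0)+G\|$. This proves the identity.

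Evenness and the bound on $|\omega|$ are immediate. Finally, $\omega(\mathbf m)$ and $\omega(\mathbf m')$ are means of one bounded function under two Gaussian laws on $\mathbb R^{N+2}$ with identity covariance. The total variation distance between these laws is at most $\min\{1,\|\mathbf m-\mathbf m'\|\}$. ∎

## Appendix B. Proof of Lemma 5

Suppress $t$ and $s$. Let $\nu_i(\mathbf x)$ be the upper limit, as $n\to\infty$, of the difference quotient of $\mathcal V$ when $x_i^2$ increases by $1/n$. By Lemma 4, $\nu_i$ is even in $x_i$ and takes values in $[0,\Lambda]$. The function $\mathcal V$ is locally Lipschitz in $x_i$, with derivative $2x_i\nu_i(\mathbf x)$ almost everywhere. On the open set $\mathbb G_i$, action $i$ is not a minimizer, so $\nu_i\ge1$ there.

Lemma 8 gives $\partial_i\bar{\mathcal V}(\mathbf m)=2m_i\omega_i(\mathbf m)$, where $\omega_i$ is even in $m_i$ and $0\le\omega_i\le\Lambda$. This proves the first claim. By Lemma 7 and the definition of $p$,

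$$\omega_i(\mathbf m)\ge\mathbb P(\mathbf m^\sharp\in\mathbb G_i)\ge p\qquad\text{whenever } |m_i|\le2. \tag{21}$$

Relabel the sensors so that the maximum in $\mathcal M$ is attained at $i=N$. Put

$$\mathbf m^{(i)}(z)=(m_1-\delta_1,\dots,m_{i-1}-\delta_{i-1},\,z,\,m_{i+1},\dots,m_N).$$

Then $\bar{\mathcal V}(\mathbf m-\boldsymbol\delta)-\bar{\mathcal V}(\mathbf m)=\sum_iI_i$, where

$$I_i=\int_{m_i}^{m_i-\delta_i}2z\,\omega_i(\mathbf m^{(i)}(z))\,dz.$$

Also define $J_i=\int_0^{|m_i-\delta_i|}2z\,\omega_i(\mathbf m^{(i)}(z))\,dz\ge0$, and note that $J_N=\mathcal H^N(\mathbf m-\boldsymbol\delta)$. We claim that

$$I_i\ge-\bar\delta_i\,\partial_i\bar{\mathcal V}(\mathbf m)+\bar\delta_i^{\,2}\Big(\frac p2-\Lambda m_i^2\Big)-4\Lambda|m_i\bar\delta_i|\,\|\bar{\boldsymbol\delta}\|+\frac12\,\mathbb I(|\delta_i|>1)J_i. \tag{22}$$

*Small shift.* If $|\delta_i|\le1$, write

$$I_i=-\delta_i\,\partial_i\bar{\mathcal V}(\mathbf m)+\int_{m_i}^{m_i-\delta_i}2(z-m_i)\,\omega_i(\mathbf m^{(i)}(z))\,dz+2m_i\int_{m_i}^{m_i-\delta_i}\big[\omega_i(\mathbf m^{(i)}(z))-\omega_i(\mathbf m)\big]dz.$$

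The second term is nonnegative. By (21), it is at least $p\delta_i^2$ when $|m_i|\le1$. So it is always at least $\delta_i^2(p/2-\Lambda m_i^2)$. By Lemma 8, the third term has absolute value at most $4\Lambda|m_i\delta_i|\,\|\bar{\boldsymbol\delta}\|$. This gives (22).

*Large shift.* If $|\delta_i|>1$, evenness gives $I_i\ge J_i-\Lambda m_i^2$. By (21),

$$J_i\ge p\min\{1,(m_i-\delta_i)^2\}\ge p(1-2|m_i|).$$

Hence $I_i\ge J_i/2+p/2-p|m_i|-\Lambda m_i^2$. This implies (22), because $|\bar\delta_i|=1\le\|\bar{\boldsymbol\delta}\|$ and $|\partial_i\bar{\mathcal V}(\mathbf m)|\le2\Lambda|m_i|$.

To finish, use

$$4\Lambda|m_i\bar\delta_i|\,\|\bar{\boldsymbol\delta}\|\le\frac p{4N}\|\bar{\boldsymbol\delta}\|^2+\frac{16N\Lambda^2}{p}\,\bar\delta_i^{\,2}m_i^2,$$

and sum (22) over $i$. ∎

## Appendix C. Proof of Lemma 6

We may assume $s>0$ and $\eta>0$, and we suppress $t$ and $s$. Where $|x_i|\le2\eta$, the maximum is at most $2\eta^2$.

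Suppose that $|x_i|>2\eta$ and that the maximum is positive. Then some $u\ne u^\star(\mathbf x)$ satisfies $\mathcal R(\mathbf x,u)<\eta|x_i|<x_i^2/2$. At least one of $u$ and $u^\star(\mathbf x)$ is a sensor. Call it $j$, and call the other action $v$. If $j\ne i$, then (8) gives

$$x_i^2-\Lambda x_j^2\le\mathcal Q(\mathbf x,j)-\mathcal Q(\mathbf x,i)\le\mathcal R(\mathbf x,j)<x_i^2/2.$$

Thus $|x_i|\le\sqrt{2\Lambda}\,|x_j|\le\Lambda|x_j|$, and this also holds when $j=i$. Consequently $\mathbf x$ belongs to

$$\mathbb D_{j,v}=\big\{\mathbf x:\ |\mathcal Q(\mathbf x,v)-\mathcal Q(\mathbf x,j)|\le\Lambda\eta|x_j|\big\}.$$

Fix all coordinates except $x_j$. By Lemma 4, $\mathcal Q(\cdot,v)-\mathcal Q(\cdot,j)$ has slope at least $1$ in coordinate $j$. Any two values $r<r'$ of $|x_j|$ in this section of $\mathbb D_{j,v}$ therefore satisfy $r'^2-r^2\le\Lambda\eta(r+r')$. So $r'-r\le\Lambda\eta$, and the section has Lebesgue measure at most $2\Lambda\eta$.

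We have $\varphi\le1$, $\mathbb E|x_i|\le1+|y_i|$, and $|z|\varphi(z-y_i)\le1+|y_i|$ for all $z$. Whether or not $j=i$, it follows that

$$\mathbb E\big[|x_i|\,\mathbb I(\mathbf x\in\mathbb D_{j,v})\big]\le2\Lambda\eta(1+|y_i|).$$

There are $N^2$ pairs $(j,v)$, and the maximum never exceeds $\eta|x_i|$. Its expectation is therefore at most

$$2\eta^2+2N^2\Lambda\eta^2(1+|y_i|)\le C\eta^2(1+y_i^2).\qquad∎$$
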